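# Semidefinite criteria for tilt stability of Ky-Fan κ-norm optimization stop at two linear equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many linear equations can be added to the Ky-Fan $\kappa$-norm composite problem before tilt stability ceases to have a semidefinite criterion, that is, a description by a finite linear matrix inequality in the Hessian of the smooth term and auxiliary variables. For $n\times m$ matrices with $5\le n\le m$ and $m\ge 8$, and for every $\kappa$, the answer is two. With at most two equations such a criterion exists at every stationary point, without convexity or nondegeneracy. If moreover the point has rank at least $\min\{2,\kappa\}$, tilt stability is equivalent to a strong second-order condition at every multiplier. With three equations we construct stationary points at which every semidefinite sufficient condition, of any size, misses a tilt-stable instance whose Hessian has exactly one negative eigenvalue. For the nuclear norm it suffices to set three entries to zero. The negative eigenvalue is necessary, since on positive semidefinite Hessians a semidefinite criterion always exists.

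## 1 Introduction

Let $\mathbb X=\mathbb R^{n\times m}$, $n\le m$, carry the trace inner product. For $1\le\kappa\le n$, write $\Psi(X)=\sigma_1(X)+\dots+\sigma_\kappa(X)$ for the Ky-Fan $\kappa$-norm. Liu, Pan and Song [13] sought a checkable criterion for tilt stability of $\vartheta+\Psi$ with $\vartheta$ locally convex. Applications such as matrix norm approximation and exact matrix completion also confine $X$ to an affine subspace. We therefore study
$$\min_{X\in\mathbb X}\ \vartheta(X)+\Psi(X)\quad\text{s.t.}\quad \mathcal AX=b, \tag{1}$$
where $\vartheta$ is $\mathcal C^2$, possibly nonconvex, and $\mathcal A:\mathbb X\to\mathbb R^p$ is linear and onto.

Put $\mathcal L=\mathcal A^{-1}(b)$ and $g=\Psi+\delta_{\mathcal L}$, and fix $\bar X\in\mathcal L$ and $\bar Y\in\partial g(\bar X)$. Among functions with $\nabla\vartheta(\bar X)=-\bar Y$, whether $\bar X$ is a tilt-stable local minimizer of (1) depends only on $\nabla^2\vartheta(\bar X)$ (Lemma 2.1). Let $\mathcal H$ be the set of Hessians for which it is.

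**Definition 1.1.** A *spectrahedral shadow* is a set $\{H:\ \exists\,\omega,\ M(H,\omega)\succeq0\}$, where $M$ is an affine map into the symmetric matrices of some finite size. Problem (1) has a *semidefinite criterion* at $(\bar X,\bar Y)$ if $\mathcal H$ is a spectrahedral shadow.

The size and coefficients of $M$ may depend arbitrarily on $\kappa,\mathcal A,\bar X,\bar Y$. The definition covers any finite list of conditions of the form "the Hessian plus a curvature term is positive definite on a subspace". It also covers sum-of-squares tests of any fixed degree that are affine in the Hessian.

### 1.1 Related work

Tilt stability is due to Poliquin and Rockafellar [17]. For $p=0$ and convex or locally convex $\vartheta$, it was studied by Nghia [16] for the nuclear norm and in [13] for all $\kappa$. Cui, Hoheisel, Nghia and Sun [6] treated regularizers with $\mathcal C^2$-cone reducible conjugates. The conditions in [6, 16] ask that the Hessian be positive definite on one subspace. Ding, Sarabi and Wang [8] obtained criteria without convexity for polyhedral spectral functions, through minimal quadratic bundles.

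For $p>0$, nondegeneracy can fail and multipliers need not be unique. Point-based results without nondegeneracy include those of Gfrerer and Mordukhovich [10] for nonlinear programs and of Benko, Gfrerer and Mordukhovich [1] for one second-order cone. Liu, Pan and Bi [12] treated semidefinite programs with locally convex objectives, under restrictions on the multipliers. Mordukhovich, Tang and Wang [15] treated composite problems under metric subregularity and further assumptions. We know of no earlier result that rules out semidefinite criteria of every size for tilt stability.

Our tools from real algebraic geometry originate with Scheiderer. He proved that closed convex hulls of semialgebraic curves are spectrahedral shadows [19], and that many convex semialgebraic sets are not [20]. Fawzi [9] applied the latter obstruction to separable states.

### 1.2 Main contribution

**Theorem 1.1.** Let $5\le n\le m$ and $1\le\kappa\le n$.

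1. If $p\le2$, problem (1) has a semidefinite criterion at every $(\bar X,\bar Y)\in\operatorname{gph}\partial g$.
2. If $m\ge8$, there are data with $p=3$ and $b=0$ for which it has none. In fact, every spectrahedral shadow contained in $\mathcal H$ omits elements of $\mathcal H$ of arbitrarily small norm with exactly one negative eigenvalue.
3. For every $p$ and all data, $\{H\in\mathcal H:H\succeq0\}$ is a spectrahedral shadow.

Part 1 rests on an exact characterization of tilt stability under two equations (Theorem 4.1). It imposes no condition on the multipliers, and its formula needs a modification at points of rank at most one. Part 2 shows that the cone $\mathcal W$ of flat directions from [13], which is a subspace for $p=0$, can project onto the rank-one $3\times3$ matrices for $p=3$. Part 3 shows that the local convexity assumed in [13] excludes this obstruction.

### 1.3 Notation

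Hessians are identified with quadratic forms, whose values we write as $H(G)$. The matrix units are $E_{il}$, and $\operatorname{Diag}(x)\in\mathbb X$ has diagonal $x\in\mathbb R^n$. We set
$$\mathcal N=\operatorname{Im}\mathcal A^*,\qquad \Lambda=\partial\Psi(\bar X)\cap(\bar Y+\mathcal N).$$
Since $\partial g=\partial\Psi+\mathcal N$ on $\mathcal L$, the multiplier set $\Lambda$ is nonempty, compact and convex. Its set of extreme points is $\operatorname{ext}\Lambda$.

The norm $\Psi$ is the support function of $\mathbb B=\{\Gamma:\sigma_1(\Gamma)\le1,\ \|\Gamma\|_*\le\kappa\}$. Unmarked norms are Euclidean. The group of maps $X\mapsto UXV^\top$ with $U,V$ orthogonal is $\mathcal G$. Its Lie algebra $\mathfrak g$ consists of the skew-adjoint maps $\xi:X\mapsto SX+XB$ with $S,B$ skew-symmetric. We use the standard facts on semialgebraic sets in [2].

## 2 Preliminaries

### 2.1 Limits of second subderivatives

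A point $\bar X$ is a tilt-stable local minimizer of $f$ if, for some $\delta>0$, the map $V\mapsto\arg\min_{\|X-\bar X\|\le\delta}\{f(X)-\langle V,X\rangle\}$ is single-valued and Lipschitz near $0$, with value $\bar X$ at $0$. Define
$$d^2g(X|Y)(G)=\liminf_{t\downarrow0,\ G'\to G}\frac{g(X+tG')-g(X)-t\langle Y,G'\rangle}{t^2/2},$$
$$q(G)=\liminf_{\substack{(X,Y,G')\to(\bar X,\bar Y,G)\\ Y\in\partial g(X)}}d^2g(X|Y)(G'),\qquad \mathcal W=\{G:q(G)=0\}.$$
The function $q$ is nonnegative, positively homogeneous of degree two, and lower semicontinuous jointly in $(\bar X,\bar Y,G)$. The closed semialgebraic cone $\mathcal W$ is that of [13, Proposition 2.2]. The next lemma restates known results; compare [8, Theorem 3.5].

**Lemma 2.1.** Let $\nabla\vartheta(\bar X)=-\bar Y$ and $H=\nabla^2\vartheta(\bar X)$. Then $\bar X$ is a tilt-stable local minimizer of (1) if and only if
$$H(G)+q(G)>0\quad\text{for all }G\ne0. \tag{2}$$
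In particular, every $H\in\mathcal H$ is positive on $\mathcal W\setminus\{0\}$. Conversely, if $H$ is positive there, then $tH\in\mathcal H$ for all small $t>0$.

**Proof.** Let $f=\vartheta+g$. By compactness of the unit sphere, (2) holds if and only if there is $\ell>0$ with $d^2f(X|V)\ge\ell\|\cdot\|^2$ for all $(X,V)\in\operatorname{gph}\partial f$ near $(\bar X,0)$. This condition is necessary for tilt stability by [13, Proposition 2.1].

For sufficiency, $\partial g$ is proto-differentiable because its graph is semialgebraic. Hence $D\partial f=\partial(\frac12d^2f)$ by [18, Theorem 13.40]. Homogeneity gives $\langle Z,G\rangle=d^2f(X|V)(G)\ge\ell\|G\|^2$ for all $Z\in D\partial f(X|V)(G)$. This uniform positive definiteness implies tilt stability by [3].

For the last assertion, $q$ has a positive lower bound on the compact set $\{G:\|G\|=1,\ H(G)\le0\}$. $\square$

### 2.2 Two lemmas on spectrahedral shadows

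The first lemma is a matrix form of Scheiderer's theorem on curves [19]. We prove it with Hermite's classical trace form.

**Lemma 2.2.** Let $\mathcal K$ be a semialgebraic set of affine maps $M:\mathbb R^d\to\mathbb S^k$, with $\dim\mathcal K\le1$. Then $\{x:M(x)\succeq0\ \ \forall M\in\mathcal K\}$ is a spectrahedral shadow.

**Proof.** Replacing $M$ by $M/(1+\|M\|)$ and taking the closure, we may assume $\mathcal K$ compact. Normalize its Zariski closure. Then $\mathcal K$ is a finite union of points and sets $\{M_z:z\in I\}$. Here $I$ is a compact arc of real points on a nonsingular, geometrically irreducible, projective real curve $C$, and $z\mapsto M_z$ is rational without poles on $I$.

Finite intersections of shadows are shadows, and $I$ is compact. It therefore suffices to find, for each $z_1\in I$, a neighborhood $I'$ of $z_1$ in $I$ such that the inequalities indexed by $I'$ define a shadow.

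Choose further distinct points $z_2,\dots,z_N$ in the interior of $I$, with $N\ge2\operatorname{genus}(C)+2$. By Riemann–Roch, the divisor $z_1+\dots+z_N$ is base-point free, so it is the pole divisor of a real rational function. The reciprocal $t$ of that function has degree $N$ and simple zeros at the $z_i$. For small real $s$, the whole complex fiber $t^{-1}(s)$ thus consists of real points $z_i(s)$ near $z_i$.

Let $J=[-\delta,\delta]$ with $\delta$ small. If $z_1$ is an endpoint of $I$, keep only the half of $J$ on which $z_1(s)\in I$. Then $I'=t^{-1}(J)\subset I$ is a neighborhood of $z_1$ in $I$.

Choose a real rational function $y$ with distinct finite values at the $z_i$, and put $v=(1,y,\dots,y^{N-1})^\top$. The Vandermonde matrix is invertible, so for $s\in J$ the matrix
$$\widetilde M(s,x)=\sum_{i=1}^N v(z_i(s))\,v(z_i(s))^\top\otimes M_{z_i(s)}(x)$$
is congruent to $\bigoplus_iM_{z_i(s)}(x)$. It is affine in $x$. Its coefficients are traces from $\mathbb R(C)$ to $\mathbb R(t)$, so they are rational in $s$.

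Write $J=[\alpha,\beta]$, substitute $s=(\alpha+\beta u^2)/(1+u^2)$, and multiply by the square of a common denominator. The inequalities indexed by $I'$ now say that a matrix polynomial in $u$, of fixed degree and affine in $x$, is positive semidefinite on $\mathbb R$. A univariate matrix polynomial has this property exactly when it equals $B(u)^\top B(u)$ for a matrix polynomial $B$ [5]. Equivalently, it has a positive semidefinite Gram matrix, which is a semidefinite condition. $\square$

The second lemma adapts the obstruction of [20], in the form used in [9], so that it keeps track of inertia. For $z=(x,y)\in\mathbb R^2\times\mathbb R^2$, put $Z(z)=\binom1x\binom1y^{\top}\in\mathbb R^{3\times3}$.

**Lemma 2.3.** Let $\pi:\mathbb X\to\mathbb R^{3\times3}$ be linear and onto, and suppose that
$$Z(\mathbb R^4)\ \subset\ \pi(\mathcal W)\ \subset\ \Sigma:=\{Z:\operatorname{rank}Z\le1\ \text{ or }\ Z_{11}=0\}. \tag{3}$$
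Let $\mathcal T$ be a spectrahedral shadow of quadratic forms that are nonnegative on $\mathcal W$. Then some form that is positive on $\mathcal W\setminus\{0\}$ and has exactly one negative eigenvalue has no positive multiple in $\mathcal T$.

**Proof.** **Step 1: a test form.** Among biquadratic forms in $(u,v)\in\mathbb R^3\times\mathbb R^3$, the sums of squares form a closed convex cone with nonempty interior. By Choi [4], some nonnegative form lies outside it. The segment from an interior point to that form meets the boundary at a form $f_0$ that is positive whenever $u,v\ne0$.

Take a nonzero linear functional that is nonnegative on the cone and vanishes at $f_0$. The forms $(a^\top u)^2(c^\top v)^2$ span the space, so the functional is positive on one of them. After a linear change of variables, that one is $u_1^2v_1^2$. For small $\gamma>0$, the form $f_0-\gamma u_1^2v_1^2$ is then nonnegative and is not a sum of squares.

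Write $f_0=h_0(uv^\top)$ with $h_0\succeq0$, and put $h(Z)=h_0(Z)-\gamma Z_{11}^2$. Then $h\ge0$ on $\Sigma$, and $h$ has exactly one negative eigenvalue. The polynomial $f(z)=h(Z(z))$ is not a sum of squares of polynomials. Indeed, these would have degree at most one in $x$ and in $y$, and could be homogenized.

**Step 2: a finite-dimensional space of square roots.** Suppose the lemma fails. Write $\mathcal T=\{H_\omega:M(\omega)\succeq0\}$ with $H_\omega$ and $M(\omega)$ affine in $\omega$. After restricting $\omega$ to the affine hull of the feasible set and removing the common kernel, we may assume $M(\omega)\succ0$ for some $\omega$.

Choose $G(z)\in\mathcal W$ semialgebraically with $\pi G(z)=Z(z)$. Semidefinite duality gives $B(z)\succeq0$ and $c(z)\ge0$ with
$$H_\omega(G(z))=\langle B(z),M(\omega)\rangle+c(z)\quad\text{for all }\omega.$$
We may choose them semialgebraically, so $B^{1/2}$ and $c^{1/2}$ are analytic on an open ball, with center $z_0$ say. Let $\mathcal V$ be the span of their entries on that ball, and let $\mathcal C$ be the closed cone of sums of squares of elements of $\mathcal V$. Since $\langle B,M\rangle=\|M^{1/2}B^{1/2}\|^2$ for $M\succeq0$, we have $H(G(\cdot))\in\mathcal C$ for all $H\in\mathcal T$.

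Let $h'$ be nonnegative on $\Sigma$ with exactly one negative eigenvalue. For small $\delta>0$, a positive multiple of $h'\circ\pi+\delta\|\cdot\|^2$ lies in $\mathcal T$. Letting $\delta\downarrow0$ gives $h'(Z(\cdot))\in\mathcal C$.

For $\varepsilon>0$ we have $Z((z-z_0)/\varepsilon)=UZ(z)V^\top$, where $U,V$ are invertible with first row $(1,0,0)$. The map $Z\mapsto UZV^\top$ preserves $\Sigma$. Hence $f((\cdot-z_0)/\varepsilon)\in\mathcal C$ for every $\varepsilon>0$.

**Step 3: rescaling.** By Gaussian elimination, $\mathcal V$ has a basis $v_i$ whose lowest-order Taylor forms $r_i$ at $z_0$ are linearly independent. On the unit ball, $v_i^\varepsilon(z)=\varepsilon^{-\deg r_i}v_i(z_0+\varepsilon z)$ converges uniformly to $r_i(z)$ as $\varepsilon\downarrow0$. By Step 2, $f=(v^\varepsilon)^\top S_\varepsilon v^\varepsilon$ there, with $S_\varepsilon\succeq0$.

Integrate this identity over the unit ball. The Gram matrix of the $v_i^\varepsilon$ tends to a positive definite matrix, so $S_\varepsilon$ is bounded. A cluster point $S\succeq0$ gives $f=r^\top Sr$, contradicting Step 1. $\square$

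## 3 Estimates of the second subderivative

For $\Gamma\in\mathbb B$, define
$$F_\Gamma=\{X:\Gamma\in\partial\Psi(X)\},\quad P_\Gamma=\operatorname{span}F_\Gamma,\quad K_\Gamma=\{E:\Gamma\pm tE\in\mathbb B\text{ for some }t>0\}.$$
For $X\in F_\Gamma$ and $\xi\in\mathfrak g$, the function $t\mapsto\langle e^{t\xi}\Gamma,X\rangle$ is maximal at $0$. Differentiating, and using that $\mathfrak g$ is closed under commutators, we get
$$\mathfrak g\Gamma\perp P_\Gamma,\qquad(\xi,\eta)\mapsto\langle\xi\Gamma,\eta X\rangle\ \text{ is symmetric and positive semidefinite}. \tag{4}$$
If $\Gamma\pm tE\in\mathbb B$, both matrices are subgradients at every $X\in F_\Gamma$. Hence
$$K_\Gamma\perp P_\Gamma+\mathfrak gX\quad\text{for all }X\in F_\Gamma. \tag{5}$$

We call the following linear forms $\rho$ on $\mathbb R^n$ *roots*, and attach a matrix $E_\rho$ to each:

- $\rho(x)=x_i\mp x_l$ and $E_\rho=(E_{il}\pm E_{li})/\sqrt2$, for $i<l\le n$;
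- $\rho(x)=x_i$ and $E_\rho=E_{il}$, for $i\le n<l\le m$ (one root for each $l$).

The $E_\rho$ form an orthonormal basis of the matrices with zero diagonal. Left and right multiplication by $E_{il}-E_{li}$ yield elements $\xi_\rho\in\mathfrak g$ with $\xi_\rho\operatorname{Diag}(x)=\rho(x)E_\rho$ for all $x$. Moreover, $\mathfrak g\operatorname{Diag}(x)=\operatorname{span}\{E_\rho:\rho(x)\ne0\}$.

A matrix and any subgradient of $\Psi$ at it have a simultaneous ordered singular value decomposition [11]. So for a fixed $\Gamma\in\partial\Psi(\bar X)$ we may assume $\bar X=\operatorname{Diag}(\bar x)$ and $\Gamma=\operatorname{Diag}(y)$, with $\bar x,y$ nonnegative and nonincreasing.

**Lemma 3.1.** For such $\Gamma$, there is $X^\circ=\operatorname{Diag}(x^\circ)\in\operatorname{ri}F_\Gamma$ such that $\rho(x^\circ)\ne0$ implies $\rho(y)\ne0$, and
$$\mathbb X=P_\Gamma\oplus\mathfrak gX^\circ\oplus K_\Gamma\quad\text{orthogonally}.$$

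**Proof.** If $\sum y_i<\kappa$, let $x_i^\circ=1$ when $y_i=1$, and $x_i^\circ=0$ otherwise. Then $(\mathfrak gX^\circ)^\perp$ consists of the block diagonal matrices $C\oplus Z$ with $C$ symmetric. Here $0\oplus Z\in K_\Gamma$, and $X^\circ+t(C\oplus0)\in F_\Gamma$ for small $|t|$.

If $\sum y_i=\kappa$, let $x_i^\circ=2,1,0$ according as $y_i=1$, $0<y_i<1$, $y_i=0$. Then $(\mathfrak gX^\circ)^\perp$ consists of the matrices $C\oplus S\oplus Z$ with $C,S$ symmetric. Here $0\oplus S\oplus0\in K_\Gamma$ when $\operatorname{tr}S=0$, and $X^\circ+t(C\oplus sI\oplus Z)\in F_\Gamma$ for small $|t|$.

In both cases the assertion about roots is clear, so $\mathfrak gX^\circ\subset\mathfrak g\Gamma$. The three subspaces span $\mathbb X$, and they are orthogonal by (4) and (5). The listed directions within $F_\Gamma$ therefore fill $P_\Gamma$, which gives $X^\circ\in\operatorname{ri}F_\Gamma$. $\square$

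**Lemma 3.2.** Let $\Gamma\in\mathbb B$ and let $\mathcal U$ be a neighborhood of the identity in $\mathcal G$. Then $F_{\Gamma'}\subset\mathcal UF_\Gamma$ for all $\Gamma'\in\mathbb B$ close to $\Gamma$.

**Proof.** Otherwise, take $\Gamma^k\to\Gamma$ and $X^k\in F_{\Gamma^k}\setminus\mathcal UF_\Gamma$. Write $X^k=R_k\operatorname{Diag}(\sigma(X^k))$ and $\Gamma^k=R_k\operatorname{Diag}(\sigma(\Gamma^k))$, with $R_k\to R$ in $\mathcal G$ along a subsequence. The vector $\sigma(X^k)$ is normal to the polytope $\{\|y\|_\infty\le1,\ \|y\|_1\le\kappa\}$ at $\sigma(\Gamma^k)$. For large $k$ it is therefore normal at $\sigma(\Gamma)$. Thus $X^k\in R_kR^{-1}F_\Gamma$, a contradiction. $\square$

For $\Gamma\in\partial\Psi(\bar X)$, set
$$L_\Gamma=\mathfrak g\bar X+P_\Gamma,\qquad Q_\Gamma(\xi\bar X+D)=\langle\xi\Gamma,\xi\bar X\rangle\quad(\xi\in\mathfrak g,\ D\in P_\Gamma),$$
and $Q_\Gamma=\infty$ outside $L_\Gamma$. This plays the role of the minimal quadratic bundle of [8]. It is well defined, because (4) gives
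$$Q_\Gamma(G)=\max_{\eta\in\mathfrak g}\big\{2\langle\eta\Gamma,G\rangle-\langle\eta\Gamma,\eta\bar X\rangle\big\}\quad\text{for }G\in L_\Gamma. \tag{6}$$
If $Q_\Gamma(G)=0$, then $G\perp\mathfrak g\Gamma$ by (6) and $G\perp K_\Gamma$ by (5). By Lemma 3.1, the zero set of $Q_\Gamma$ is thus $P_\Gamma$.

If $\Gamma=\sum t_i\Gamma_i$ is a convex combination in $\Lambda$ with all $t_i>0$, then $F_\Gamma\subset F_{\Gamma_i}$. Hence
$$Q_\Gamma=\sum t_iQ_{\Gamma_i}\ge\min_iQ_{\Gamma_i}\quad\text{on }L_\Gamma. \tag{7}$$

**Proposition 3.1.** If $\Gamma^k\in\partial\Psi(X^k)$ and $(X^k,\Gamma^k,G^k)\to(\bar X,\Gamma,G)$, then
$$\liminf_k d^2\Psi(X^k|\Gamma^k)(G^k)\ge Q_\Gamma(G).$$
Consequently, if $q(G)<\infty$, then $\mathcal AG=0$ and $q(G)\ge Q_\Gamma(G)$ for some $\Gamma\in\operatorname{ext}\Lambda$.

**Proof.** We may assume that the second subderivatives are finite and converge to a number $c$. Expand the inequality $\Psi(X^k+tG')\ge\langle e^{t\eta}\Gamma^k,X^k+tG'\rangle$ to second order in $t$, and then let $k\to\infty$. This gives
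$$2\langle\eta\Gamma,G\rangle-\langle\eta\Gamma,\eta\bar X\rangle\le c\quad\text{for all }\eta\in\mathfrak g.$$
By (6), it remains to show that $G\in L_\Gamma$.

Taking $\eta\in\mathbb R\xi_\rho$ shows that $G\perp E_\rho$ whenever $\rho(\bar x)=0\ne\rho(x^\circ)$. Next let $\Gamma\pm tE\in\mathbb B$. Lemma 3.2 gives $R_k\to\mathrm{id}$ with $R_k(\Gamma\pm tE)\in\partial\Psi(X^k)$. Finiteness of the second subderivative forces $\langle R_k(\Gamma\pm tE)-\Gamma^k,G^k\rangle\le0$. In the limit, $G\perp K_\Gamma$. Lemma 3.1 now yields $G\in L_\Gamma$.

For the consequence, write $Y^k\in\partial g(X^k)$ as $\Gamma^k\in\partial\Psi(X^k)$ plus an element of $\mathcal N$. Then $d^2g(X^k|Y^k)\ge d^2\Psi(X^k|\Gamma^k)+\delta_{\operatorname{Ker}\mathcal A}$. Pass to a cluster point of $\Gamma^k$, which lies in $\Lambda$, and apply (7). $\square$

We call $\Gamma\in\Lambda$ *attained* if $q\le Q_\Gamma$ on $\operatorname{Ker}\mathcal A$. A sequence $(R_k,X_k)\in\mathcal G\times\operatorname{ri}F_\Gamma$ is *admissible* if it tends to $(\mathrm{id},\bar X)$ and $R_kX_k\in\mathcal L$. For such a sequence, define
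$$M_k(\xi,D)=\mathcal AR_k(\xi X_k+D)\quad\text{on }\mathfrak g\times P_\Gamma.$$

**Proposition 3.2.** Suppose that the maps $M_k$ are onto, $(\xi_k,D_k)\in\operatorname{Ker}M_k$, and $\xi_kX_k+D_k\to G$. Then
$$q(G)\le\liminf_k\langle\xi_k\Gamma,\xi_kX_k\rangle.$$
In particular, $\Gamma$ is attained if $\mathcal AL_\Gamma=\mathbb R^p$ and an admissible sequence exists.

**Proof.** The implicit function theorem gives a smooth curve $(\xi(t),D(t))$ through $(0,0)$, with velocity $(\xi_k,D_k)$, such that
$$X(t)=R_ke^{\xi(t)}(X_k+D(t))\in\mathcal L.$$
For small $t$ we have $X_k+D(t)\in F_\Gamma$. Put $Y_k=R_k\Gamma+\bar Y-\Gamma\in\partial g(X(0))$. By (4),
$$g(X(t))-g(X(0))-\langle Y_k,X(t)-X(0)\rangle=\big\langle\Gamma,(\mathrm{id}-e^{\xi(t)})(X_k+D(t))\big\rangle=\tfrac{t^2}2\langle\xi_k\Gamma,\xi_kX_k\rangle+o(t^2).$$
Since $(X(0),Y_k,X'(0))\to(\bar X,\bar Y,G)$ as $k\to\infty$, the inequality follows.

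If $\mathcal AL_\Gamma=\mathbb R^p$, the maps $M_k$ converge to the surjection $(\xi,D)\mapsto\mathcal A(\xi\bar X+D)$. Their kernels then converge to its kernel, which proves the last assertion. $\square$

## 4 Characterization of tilt stability under two equations

Let $P_0$ be the set of $D$ such that $\Psi$ is affine on $[\bar X-tD,\bar X+tD]$ for some $t>0$. For any $\Gamma\in\partial\Psi(\bar X)$, this means $\bar X\pm tD\in F_\Gamma$. So $P_0$ is a subspace of $P_\Gamma$, and it is invariant under the stabilizer of $\bar X$ in $\mathcal G$. Put
$$T=\mathfrak g\bar X+P_0,\qquad s_A(\zeta)=\langle A,\zeta^2\bar X\rangle\quad(A\in T^\perp,\ \zeta\in\mathfrak g).$$
An equation with normal $A\in T^\perp$ cannot be corrected to first order along $T$. The next lemma lets us correct it to second order by rotations, in the spirit of the 2-regularity used in [10].

**Lemma 4.1.** Let $n\ge5$ and $\operatorname{rank}\bar X\ge\min\{2,\kappa\}$. For every nonzero $A\in T^\perp$, the form $s_A$ takes both signs on every hyperplane of $\mathfrak g$.

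**Proof.** Since $A\perp\mathfrak g\bar X$, the matrix $A$ is block diagonal. It has a symmetric block for each positive singular value of $\bar X$, and one arbitrary remaining block. Using the stabilizer of $\bar X$, we may assume $A=\operatorname{Diag}(a)$. Then
$$s_A\Big(\sum c_\rho\xi_\rho\Big)=-\sum c_\rho^2\,\rho(a)\rho(\bar x).$$
It suffices to find two roots with $\rho(a)\rho(\bar x)>0$, since the same argument applies to $-A$. Let $\beta=\{i:\bar x_i=\bar x_\kappa\}$. For $i\notin\beta$ we have $E_{ii}\in P_0$, so $a_i=0$.

If $\bar x_\kappa=0$, then $\bar x_1,\bar x_2>0$. Choose $i$ with $a_i\ne0$, and use the roots $x_l+\operatorname{sign}(a_i)x_i$ for $l=1,2$.

If $\bar x_\kappa>0$, then $\sum_{i\in\beta}E_{ii}\in P_0$, so $\sum_la_l=0$. Let $a_i=\max_la_l>0$. At least two indices $l\ne i$ satisfy $a_i+a_l>0$, for otherwise $\sum_la_l\le(4-n)a_i<0$. Use the corresponding roots $x_i+x_l$. $\square$

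We combine this with Dines' theorem [7]: the joint range of two real quadratic forms is a convex cone. In particular, the range is all of $\mathbb R^2$ if every nontrivial combination of the two forms takes both signs.

**Theorem 4.1.** Let $n\ge5$ and $p\le2$. There is a semialgebraic set $\Lambda'\subset\Lambda$ of dimension at most one such that
$$q(G)=\min_{\Gamma\in\Lambda'}Q_\Gamma(G)\quad\text{for all nonzero }G\in\operatorname{Ker}\mathcal A, \tag{8}$$
where $\min\emptyset=\infty$. If $\operatorname{rank}\bar X\ge\min\{2,\kappa\}$, one may take $\Lambda'=\operatorname{ext}\Lambda$. In that case, with $\bar Y=-\nabla\vartheta(\bar X)$, the point $\bar X$ is a tilt-stable local minimizer of (1) if and only if
$$\nabla^2\vartheta(\bar X)+Q_\Gamma\ \text{ is positive definite on }L_\Gamma\cap\operatorname{Ker}\mathcal A\ \text{ for every }\Gamma\in\Lambda. \tag{9}$$

**Proof.** Assume $\operatorname{rank}\bar X\ge\min\{2,\kappa\}$. The remaining points are treated in Appendices A and B. Since $\dim\Lambda\le2$, the semialgebraic set $\operatorname{ext}\Lambda$ has dimension at most one. By Proposition 3.1, (7) and Lemma 2.1, it suffices to show that each $\Gamma\in\operatorname{ext}\Lambda$ is attained.

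Take $X^\circ$ from Lemma 3.1, and put
$$\mathcal N_1=\mathcal N\cap T^\perp\ \supset\ \mathcal N_2=\mathcal N\cap L_\Gamma^\perp.$$
If $Z\in\operatorname{ri}F_\Gamma$ and $D_0\in P_0$, then $\bar X+t(Z+D_0)\in\operatorname{ri}F_\Gamma$ for all $t>0$ below a bound that depends only on $D_0$. We construct admissible families indexed by $t\downarrow0$.

**Case 1: $\mathcal N_1=\mathcal N_2$.** Then $\mathcal AT=\mathcal AL_\Gamma$. So there are $\theta_0\in\mathfrak g$ and $D_0\in P_0$ such that $Z_0=X^\circ+D_0$ satisfies $\mathcal A(\theta_0\bar X+Z_0)=0$. Let $\mathfrak g_0=\{\eta\in\mathfrak g:\eta\bar X=0\}$. On $\mathfrak g\times\mathfrak g_0\times P_\Gamma$, consider the equation
$$t^{-1}\mathcal A\big(e^{t\theta}e^\eta(\bar X+t(Z_0+D))-\bar X\big)=0.$$
Its left side extends analytically to $t=0$. There it vanishes at $(\theta_0,0,0)$, with derivative
$$N(\theta,\eta,D)=\mathcal A(\theta\bar X+\eta Z_0+D).$$

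We claim that $N$ is onto. Let $A\in\mathcal N$ be orthogonal to $L_\Gamma+\mathfrak g_0Z_0$. Since $\mathfrak g_0D_0\subset P_0$, we have $A\perp\mathfrak g_0X^\circ$. Each root satisfies $\rho(\bar x)\ne0$ or $\xi_\rho\in\mathfrak g_0$, so $\mathfrak gX^\circ\subset\mathfrak g\bar X+\mathfrak g_0X^\circ$. Hence $A\in K_\Gamma$ by Lemma 3.1, and $\Gamma\pm tA\in\Lambda$ for small $t$. As $\Gamma$ is extreme, $A=0$.

The implicit function theorem now gives an admissible family with $R_t=\mathrm{id}+O(t)$ and $X_t=\bar X+tZ_t$, where $Z_t\to Z_0$. The linear maps
$$(\theta,\eta,D)\mapsto M_t(\theta+t^{-1}\eta,D)=\mathcal AR_t(\theta X_t+\eta Z_t+D)$$
converge to $N$. They are therefore onto, with uniformly bounded right inverses.

Let $G=\xi\bar X+D\in L_\Gamma\cap\operatorname{Ker}\mathcal A$. Then $M_t(\xi,D)=O(t)$. So there are $(\xi_t,D_t)\in\operatorname{Ker}M_t$ with
$$D_t=D+O(t),\qquad\xi_t=\xi+\eta_t+O(t),\qquad\eta_t\in\mathfrak g_0\text{ bounded}.$$
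We have $\xi_tX_t\to\xi\bar X$, and (4) gives $\langle\eta_t\Gamma,\xi\bar X\rangle=\langle\xi\Gamma,\eta_t\bar X\rangle=0$. Thus $\langle\xi_t\Gamma,\xi_tX_t\rangle\to Q_\Gamma(G)$, and Proposition 3.2 applies.

**Case 2: $\mathcal N_2=\{0\}\ne\mathcal N_1$.** The subspace $\mathfrak h=\{\zeta\in\mathfrak g:\mathcal A\zeta\bar X=0\}$ has codimension at most $p-\dim\mathcal N_1\le1$. By Lemma 4.1 and Dines' theorem, there is $\zeta\in\mathfrak h$ with
$$\tfrac12s_A(\zeta)+\langle A,X^\circ\rangle=0\quad\text{for all }A\in\mathcal N_1.$$
Hence $\mathcal A(\frac12\zeta^2\bar X+X^\circ+\theta_0\bar X+D_0)=0$ for some $\theta_0\in\mathfrak g$ and $D_0\in P_0$. On $\mathfrak g\times P_\Gamma$, consider
$$t^{-2}\mathcal A\big(e^{t\zeta+t^2\theta}(\bar X+t^2(X^\circ+D_0+D))-\bar X\big)=0.$$
The left side extends analytically to $t=0$, where it equals $\mathcal A((\theta-\theta_0)\bar X+D)$. Since $\mathcal AL_\Gamma=\mathbb R^p$, the implicit function theorem gives an admissible family. By Proposition 3.2, $\Gamma$ is attained.

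**Case 3: $\{0\}\ne\mathcal N_2\ne\mathcal N_1$.** Now $p=2$ and $\mathcal N_1=\mathcal N$. We may write $\mathcal A=(\langle A_1,\cdot\rangle,\langle A_2,\cdot\rangle)$ with $\mathcal N_2=\mathbb RA_2$. The matrix $A_1$ is orthogonal to $\mathfrak g\bar X$ but not to $P_\Gamma$. After changing its sign if necessary, we have $\langle A_1,Z\rangle<0$ for some $Z\in\operatorname{ri}F_\Gamma$.

Fix $G\in L_\Gamma\cap\operatorname{Ker}\mathcal A$, and let $\mathfrak h=\{\zeta\in\mathfrak g:\langle A_2,\zeta G\rangle=0\}$. By Lemma 4.1 and Dines' theorem, some $\zeta\in\mathfrak h$ satisfies $s_{A_1}(\zeta)>0=s_{A_2}(\zeta)$. Nonsingular zeros are dense among the zeros of an indefinite form, so we may assume $\nabla s_{A_2}(\zeta)\ne0$. Scale $\zeta$ so that $\frac12s_{A_1}(\zeta)+\langle A_1,Z\rangle=0$.

The map $(\zeta',\tau)\mapsto t^{-2}\mathcal A(e^{t\zeta'}(\bar X+t^2\tau Z)-\bar X)$ extends analytically to $t=0$, where it equals
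$$\big(\tfrac12s_{A_1}(\zeta')+\tau\langle A_1,Z\rangle,\ \tfrac12s_{A_2}(\zeta')\big).$$
This vanishes and is a submersion at $(\zeta,1)$. We obtain an admissible family with $R_t=\mathrm{id}+t\zeta+O(t^2)$ and $X_t=\bar X+O(t^2)$.

Divide the second component of $M_t$ by $t$. Since $A_2\perp L_\Gamma$, the resulting maps converge to
$$(\xi,D)\mapsto\big(\langle A_1,D\rangle,\ \langle A_2,\zeta(\xi\bar X+D)\rangle\big).$$
Because $A_2\perp(\zeta\xi-\xi\zeta)\bar X$, we have $2\langle A_2,\zeta\xi\bar X\rangle=\langle\nabla s_{A_2}(\zeta),\xi\rangle$. So the limit map is onto. Its kernel contains every $(\xi,D)$ representing $G$, since $\zeta\in\mathfrak h$. Such a pair is thus a limit of elements of $\operatorname{Ker}M_t$, and Proposition 3.2 gives $q(G)\le Q_\Gamma(G)$. $\square$

**Corollary 4.1.** If $n\ge5$ and $p\le2$, then $\mathcal H$ is a spectrahedral shadow.

**Proof.** By (2), (8) and lower semicontinuity, $H\in\mathcal H$ if and only if there is $\varepsilon>0$ such that
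$$H-\varepsilon\|\cdot\|^2+Q_\Gamma\ge0\ \text{ on }L_\Gamma\cap\operatorname{Ker}\mathcal A\quad\text{for all }\Gamma\in\Lambda'.$$
Compose each form with the orthogonal projection onto $L_\Gamma\cap\operatorname{Ker}\mathcal A$. This gives a semialgebraic family, of dimension at most one, of linear matrix inequalities in $(H,\varepsilon)$. Lemma 2.2 applies, and $\{\varepsilon>0\}$ is itself a spectrahedral shadow. $\square$

**Remark 4.1.** For $p=0$ only Case 1 occurs, and it needs no assumption on $n$ or on the rank. So $\mathcal W=P_{\bar Y}$ is a subspace, in agreement with [6]. This differs from the set $\Upsilon$ in [13, Theorem 4.1 and Remark 4.1], whose eigenvalue inequalities make it too small.

For example, take $\kappa=1$, $\bar X=I_3$, $G=\operatorname{Diag}(0,1,-1)$ and $\vartheta(X)=\frac12\operatorname{dist}^2(X-I_3,\mathbb RG)-X_{11}$. The kernel $\mathbb RG$ of the Hessian meets $\Upsilon$ only at $0$. Yet the tilt $tE_{11}$ has the minimizers $I_3+tE_{11}+sG$ for all $|s|\le t$. Our proofs do not use that theorem.

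## 5 Failure of semidefinite criteria under three equations

**Theorem 5.1.** Let $5\le n\le m$, $m\ge8$ and $1\le\kappa\le n$. Put $I'=E_{11}+E_{22}+E_{33}$, and choose the data as follows.

- If $\kappa\ge4$, take $\bar X=\bar Y=I'$ and the equations
$$X_{44}=X_{45}=X_{46}=0.$$
- If $\kappa\le3$, put $J=\sum_{i=1}^{\kappa-1}E_{3+i,6+i}$. Take $\bar X=I'+2J$, $\bar Y=\frac13I'+J$ and the equations
$$X_{12}+X_{21}=X_{13}+X_{31}=2X_{11}-X_{22}-X_{33}=0.$$

Then for every spectrahedral shadow $\mathcal T\subset\mathcal H$, the set $\mathcal H\setminus\mathcal T$ contains forms of arbitrarily small norm with exactly one negative eigenvalue.

**Proof.** Let $\pi(G)$ be the block of $G$ in rows $1,2,3$ and columns $4,5,6$. By Lemmas 2.1 and 2.3, it suffices to verify (3). We use two observations.

(a) If $G\in\mathcal W$, then $G\in P_\Gamma$ for some $\Gamma\in\Lambda$, by Proposition 3.1. By (4), $G\perp\Gamma B$ for all skew-symmetric $B$. So $\Gamma^\top G$ is symmetric.

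(b) Suppose $(X^\varepsilon,\Gamma^\varepsilon)\to(\bar X,\Gamma)$ with $\Gamma\in\bar Y+\mathcal N$, and suppose $X^\varepsilon+sG\in\mathcal L\cap F_{\Gamma^\varepsilon}$ for $|s|\le\varepsilon$. Then $d^2g(X^\varepsilon|\Gamma^\varepsilon+\bar Y-\Gamma)(G)=0$, so $G\in\mathcal W$.

**Case 1: $\kappa\ge4$.** Every multiplier has the form $I'+e_4w^\top$ with $w\in\operatorname{span}(e_4,e_5,e_6)$. For $G\in\mathcal W$, observation (a) gives $G_{il}=G_{4i}w_l$ for $i\le3$ and $4\le l\le6$. Hence $\operatorname{rank}\pi(G)\le1$.

Conversely, fix unit vectors $c\in\operatorname{span}(e_1,e_2,e_3)$ and $w\in\operatorname{span}(e_4,e_5,e_6)$, where $c$ is regarded as a vector of both $\mathbb R^n$ and $\mathbb R^m$. For a $2\times2$ matrix $C$, put
$$\iota(C)=I'-cc^\top+[\,c\ \ e_4\,]\,C\,[\,c\ \ w\,]^\top.$$
Then $\Psi(\iota(C))=2+\|C\|_*$. With $G=cw^\top+e_4c^\top$, set
$$X^\varepsilon+sG=\iota\begin{pmatrix}1&s+\varepsilon\\ s-\varepsilon&0\end{pmatrix}\in\mathcal L,\qquad\Gamma^\varepsilon=\iota\left(\frac1{\sqrt{1+4\varepsilon^2}}\begin{pmatrix}1&2\varepsilon\\-2\varepsilon&1\end{pmatrix}\right).$$
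The matrix $\Gamma^\varepsilon$ is a partial isometry of rank four, so it lies in $\mathbb B$. It tends to $I'+e_4w^\top$. Since $\|C\|_*^2=\|C\|^2+2|\det C|$, for $|s|\le\varepsilon$ we get
$$\Psi(X^\varepsilon+sG)=2+\sqrt{1+4\varepsilon^2}=\langle\Gamma^\varepsilon,X^\varepsilon+sG\rangle.$$
By (b), $G\in\mathcal W$. Thus $\pi(\mathcal W)$ contains every rank-one matrix.

**Case 2: $\kappa\le3$.** The affine space $\bar Y+\mathcal N$ consists of the sums of $J$ and a leading $3\times3$ block
$$S=\begin{pmatrix}1-2d&a^\top\\ a&dI_2\end{pmatrix},\qquad a\in\mathbb R^2,\ d\in\mathbb R.$$
Columns $4,5,6$ of a multiplier vanish, so (a) gives $S\pi(G)=0$ for $G\in\mathcal W$. Either $\operatorname{rank}S\ge2$, and then $\operatorname{rank}\pi(G)\le1$, or $S=E_{11}$, and then $\pi(G)_{11}=0$. Hence $\pi(\mathcal W)\subset\Sigma$.

Conversely, let $u,v\in\mathbb R^3$ be unit vectors with $u$ proportional to $\binom1x$, $x\in\mathbb R^2$. The matrix
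$$S=\frac1{2+\|x\|^2}\begin{pmatrix}\|x\|^2&-x^\top\\-x&I_2\end{pmatrix}$$
has the form above, is positive semidefinite with trace one, and satisfies $Su=0$. Choose $O\in\mathbb R^{3\times3}$ with $OO^\top=I_3-uu^\top$ and $Ov=0$. Placing $3\times6$ blocks in the upper left corner, set
$$X^\varepsilon+sG=[\,I_3\ \ \varepsilon O+suv^\top]+2J\in\mathcal L,\qquad\Gamma^\varepsilon=\frac{S\,[\,I_3\ \ \varepsilon O\,]}{\sqrt{1+\varepsilon^2}}+J.$$
The first block has squared singular values $1+\varepsilon^2,\ 1+\varepsilon^2,\ 1+s^2$. The second has the singular values of $S$, so $\Gamma^\varepsilon\in\mathbb B$. For $|s|\le\varepsilon\le1$,
$$\Psi(X^\varepsilon+sG)=2(\kappa-1)+\sqrt{1+\varepsilon^2}=\langle\Gamma^\varepsilon,X^\varepsilon+sG\rangle.$$
By (b), $uv^\top\in\pi(\mathcal W)$, and (3) follows. $\square$

The negative eigenvalue in Theorem 5.1 cannot be removed.

**Proposition 5.1.** For arbitrary $n,m,\kappa,p$ and data, $\{H\in\mathcal H:H\succeq0\}$ is a spectrahedral shadow.

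**Proof.** By (2), a form $H\succeq0$ lies in $\mathcal H$ exactly when it is positive on $\mathcal W\cap\{\|G\|=1\}$. This set is a finite union of sets $\Omega=\{r_1\ge0,\dots,r_k\ge0\}$ with polynomials $r_i$. It suffices to treat one $\Omega$, and we may assume $r_1=1-\|G\|^2$.

Let $\mathcal P_e$ be the cone of sums $\sum_I\sigma_I\prod_{i\in I}r_i$, where the $\sigma_I$ are sums of squares and each term has degree at most $e$. It is a spectrahedral shadow. The constant $1$ is interior to $\mathcal P_{2e}$ among polynomials of degree at most $2e$. Indeed, $1-\|G\|^{2i}\in\mathcal P_{2e}$ for $i\le e$, and $\sum_{i=0}^e\|G\|^{2i}$ has a positive definite Gram matrix.

Write $H=\sum_{j=1}^{nm}\ell_j^2$ with linear forms $\ell_j$. If $H>0$ on $\Omega$, the $\ell_j$ have no common zero there. The Positivstellensatz with degree bounds [14] then gives
$$-1=\sigma+\sum_jh_j\ell_j,\qquad\sigma\in\mathcal P_e,\quad\deg h_j\le e.$$
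The bound $e$ depends only on $nm$ and on the number and degrees of the $r_i$. For large $t$,
$$tH-\tfrac12=\sum_j\Big(\sqrt t\,\ell_j+\frac{h_j}{2\sqrt t}\Big)^2+\sigma+\Big(\tfrac12-\frac1{4t}\sum_jh_j^2\Big)\in\mathcal P_{2e}.$$
So a form $H\succeq0$ is positive on $\Omega$ if and only if $H-\varepsilon\in\mathcal P_{2e}$ for some $\varepsilon>0$. $\square$

Corollary 4.1, Theorem 5.1 and Proposition 5.1 together prove Theorem 1.1.

## 6 Conclusion

For $5\le n\le m$, $m\ge8$ and every $\kappa$, semidefinite criteria for tilt stability extend to nonconvex smooth terms with two linear equations, and in general not with three. In the three-equation examples, failure begins as soon as the Hessian may have one negative eigenvalue. We have not optimized the bounds on $n$ and $m$. We also make no claim that the descriptions in Corollary 4.1 and Proposition 5.1 are small.

## Appendix A: Proof of (8) when $\operatorname{rank}\bar X=1<\kappa$

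Let $\bar X=\sigma E_{11}$. Differences of subgradients at $\bar X$ lie in $T^\perp$, and they span the matrices with zero first row and column. Hence $T^\perp$ is that space, and $T=\mathfrak g\bar X+\mathbb R\bar X$. For $c,d\perp e_1$, define
$$\zeta_{c,d}X=(ce_1^\top-e_1c^\top)X+X(e_1d^\top-de_1^\top).$$
For $A\in T^\perp$,
$$s_A(\zeta_{c,d})=2\sigma\,c^\top Ad,\qquad\langle A,\zeta_{c,d}G\rangle=c^\top AG^\top e_1+(Ge_1)^\top Ad.$$
So $s_A$ is indefinite for $A\ne0$, and it is indefinite on every hyperplane when $\operatorname{rank}A\ge2$. In the proof of Theorem 4.1, Case 1 is therefore unchanged, and so is Case 2 when $\mathcal N_1=\mathcal N$. Three situations remain.

**A.1. Case 3 with $\operatorname{rank}A_2\ge2$.** Some $2\times2$ minor is a nonzero quadratic form on $\mathcal N$. So $\mathcal N$ contains at most two lines spanned by rank-one matrices $uv^\top$. Suppose $A_2G^\top e_1\notin\mathbb Ru$ for each of them. Then $(u^\top c,v^\top d)$ takes all values as $\zeta_{c,d}$ ranges over $\mathfrak h$. Every $s_A$ with $0\ne A\in\mathcal N$ is thus indefinite on $\mathfrak h$, and the proof of Case 3 applies.

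Such $G$ are dense in $L_\Gamma\cap\operatorname{Ker}\mathcal A$, because this space contains $\mathfrak g\bar X$. Lower semicontinuity of $q$ shows that $\Gamma$ is attained.

**A.2. Case 3 with $A_2=uv^\top$.** Since $A_1\notin\mathbb RA_2$, there is $c\perp e_1,u$ with $A_1^\top c\ne0$, or there is $d\perp e_1,v$ with $A_1d\ne0$. Accordingly, let $R=\exp(\delta\zeta_{c,0})$ or $R=\exp(\delta\zeta_{0,d})$, with small $\delta>0$. Then $R\bar X\in\mathcal L$, $RA_2=A_2$, and
$$\mathcal N\cap(RT)^\perp=\mathcal N\cap(RL_\Gamma)^\perp=\mathbb RA_2.$$
At $(R\bar X,\,R\Gamma+\bar Y-\Gamma)$, the multipliers lie in $R\Gamma+\mathbb RA_2$. The multiplier $R\Gamma$ is extreme, because $A_2\notin K_\Gamma$. So Case 1 applies at this point. It bounds the corresponding function $q$ at $RG'$ by $Q_\Gamma(G')$ whenever $G'\in L_\Gamma$ and $\langle A_1,RG'\rangle=0$.

Since $A_1\not\perp L_\Gamma$, we may let $G'$ tend to any $G\in L_\Gamma\cap\operatorname{Ker}\mathcal A$ as $\delta\downarrow0$. Joint lower semicontinuity shows that $\Gamma$ is attained.

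Thus (8) holds with $\Lambda'=\operatorname{ext}\Lambda$, except possibly in the following situation.

**A.3. $\mathcal N=\operatorname{span}(A_0,A_1)$ has dimension two and $\mathcal N_1=\mathbb RA_1$.** Here $\Lambda$ is a point or a segment parallel to $A_1$. Put
$$\mathcal L_0=\{X:\langle A_0,X-\bar X\rangle=0\},\qquad h(X)=\langle A_1,X-\bar X\rangle.$$
Call $\Gamma\in\Lambda$ *negative* if $h(X)\le0$ for all $(X,\Gamma')\in\operatorname{gph}\partial\Psi$ near $(\bar X,\Gamma)$ with $X\in\mathcal L_0$. Define *positive* in the same way, with $h(X)\ge0$.

*Claim 1.* Let $\Gamma$ be negative, and let $(X^k,\Gamma^k)\to(\bar X,\Gamma)$ in $\operatorname{gph}\partial\Psi$ with $X^k\in\mathcal L$. Then, for some $t>0$ and all large $k$,
$$\Gamma^k+tA_1\in\partial\Psi(X^k)+\mathbb RA_0.$$

Indeed, the proximal map of $\Psi+\delta_{\mathcal L_0}$ gives a decomposition $X^k+\Gamma^k+tA_1=X'+Y'$. Here $X'\in\mathcal L_0$ and $Y'=\Gamma'+\mu A_0$ with $\Gamma'\in\partial\Psi(X')$. By nonexpansiveness, $(X',Y')\to(\bar X,\Gamma)$ as $t\to0$ and $k\to\infty$. Since $A_0\notin T^\perp$, this forces $\mu\to0$. So $h(X')\le0$ for small $t$ and large $k$. Monotonicity gives
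$$0\le\langle Y'-\Gamma^k,X'-X^k\rangle=t\,h(X')-\|X'-X^k\|^2.$$
Hence $X'=X^k$, which proves the claim.

*Claim 2.* An extreme multiplier that is neither negative nor positive is attained.

By Case 1 we may assume $\mathcal N_2=\{0\}$, so we only need an admissible sequence. Choose $\theta\in\mathfrak g+\mathbb R\,\mathrm{id}$ with $\langle A_0,\theta\bar X\rangle\ne0$. Near $\bar X$ there is a continuous function $\tau$, vanishing on $\mathcal L_0$, such that $r(X)=e^{\tau(X)\theta}X\in\mathcal L_0$. The set
$$\{e^\xi X:\ \xi\in\mathfrak g,\ \|\xi\|<\varepsilon,\ X\in\operatorname{ri}F_\Gamma,\ \|X-\bar X\|<\varepsilon\}$$
is connected. By Lemma 3.2, its closure contains points of $\mathcal L_0$ with $h>0$ and points of $\mathcal L_0$ with $h<0$. So $h\circ r$ vanishes somewhere on it. As $F_\Gamma$ is a cone, letting $\varepsilon\downarrow0$ gives an admissible sequence. This proves the claim.

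If no extreme multiplier is negative or positive, take $\Lambda'=\operatorname{ext}\Lambda$. Otherwise, after changing the sign of $A_1$ if necessary, some extreme multiplier $\Gamma_-$ is negative. Claim 1, applied to constant sequences, shows that $\Lambda=[\Gamma_-,\Gamma_+]$ with $\Gamma_+-\Gamma_-$ a positive multiple of $A_1$, and that $\Gamma_+$ is not negative. Every other multiplier $\Gamma$ is negative, by Lemma 3.2 and the inclusion $F_\Gamma\subset F_{\Gamma_-}$.

Let $(X^k,Y^k)\to(\bar X,\bar Y)$ in $\operatorname{gph}\partial g$. Choose $\Gamma^k\in\partial\Psi(X^k)\cap(Y^k+\mathcal N)$ to maximize the $A_1$-coordinate of $\Gamma^k-Y^k$. By Claim 1, no cluster point of $\Gamma^k$ is negative. Hence $\Gamma^k\to\Gamma_+$, and Proposition 3.1 gives $q\ge Q_{\Gamma_+}$. If $\Gamma_+$ is not positive, Claim 2 yields (8) with $\Lambda'=\{\Gamma_+\}$.

If $\Gamma_+$ is positive, the same argument shows that $\Gamma_-$ is also a limit of multipliers at $(X^k,Y^k)$. So is the midpoint $\Gamma_0$ of $\Lambda$, and therefore $q\ge Q_{\Gamma_0}$. Case 1 applies to $\Gamma_0$ for the single equation defining $\mathcal L_0$. Since $\Gamma_0$ is both negative and positive, the resulting curves $X(t)$ of Proposition 3.2 satisfy $h=0$. They thus lie in $\mathcal L$, and $\Gamma_0$ is attained. Take $\Lambda'=\{\Gamma_0\}$. $\square$

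**Remark A.1.** The modification of $\Lambda'$ is needed. Take $\kappa=n$, $\bar X=\bar Y=E_{11}$, $A_0=E_{12}-E_{21}$ and $A_1=E_{22}$, so that $\Gamma_\pm=E_{11}\pm E_{22}$. By Lemma 3.2, a matrix with a subgradient near $\Gamma_+$ has nonnegative leading $2\times2$ minor. So $\Gamma_+$ is positive, and $q\ge Q_{\Gamma_-}$. For $G=E_{12}+E_{21}$ this gives $q(G)\ge4$, although $Q_{\Gamma_+}(G)=0$.

## Appendix B: Proof of (8) when $\bar X=0$

Here $b=0$, the function $g$ is sublinear, and $Q_\Gamma=\delta_{P_\Gamma}$. Let $\Omega=\{X\ne0:\bar Y\in\partial g(X)\}$. For $X\in\Omega$, the multiplier set at $(X,\bar Y)$ is again $\Lambda$. Write $\mathcal W(X)$ and $\Lambda'(X)$ for the sets already constructed at that point. Then
$$\mathcal W(X)=\bigcup_{\Gamma\in\Lambda'(X)}P_\Gamma\cap\operatorname{Ker}\mathcal A.$$
Since $d^2g(tX|Y)=t^{-1}d^2g(X|Y)$, we have $\mathcal W(tX)=\mathcal W(X)$ for $t>0$. Letting $t\downarrow0$ shows that $q=0$ on $\mathcal W(X)$.

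Conversely, let $G\ne0$ with $q(G)<\infty$, and let $(X^k,Y^k,G^k)$ realize the lower limit. If $X^k\ne0$ infinitely often, the same scaling gives $G\in\mathcal W(X)$ for a cluster point $X\in\Omega$ of $X^k/\|X^k\|$. Otherwise $g(G^k)=\langle Y^k,G^k\rangle$ for large $k$, so $G\in\Omega$ and $G\in\mathcal W(G)$.

Hence (8) holds with $\Lambda'=\bigcup_{X\in\Omega}\Lambda'(X)$. This set either equals $\operatorname{ext}\Lambda$ or has at most three elements. $\square$
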